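# HARDNESS OF NEARLY NOISELESS GAUSSIAN COMPRESSED SENSING AND ERROR CORRECTION FROM LEARNING WITH ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For small $p$, $\ell^p$ minimization recovers an $r$-sparse vector in $\mathbb R^m$ from $O(r)$ Gaussian measurements, whereas $\ell^1$ minimization uses about $2r\log(m/r)$. We limit how much of this saving any polynomial-time algorithm can realize, assuming that learning with errors (LWE) is hard. Let $m^{\Omega(1)}\le r\le m^{1/2-\varepsilon}$, and allow noise of any inverse polynomial size. Then $(2-\varepsilon)r\log(m/r)/\log(r\log m)$ measurements of a randomly supported sparse sign vector are indistinguishable from pure noise. In the same range, no efficient decoder for a Gaussian code improves on least squares, even for Gaussian error values. If LWE is subexponentially hard, these results extend to sufficiently large polylogarithmic $r$, where $\ell^1$ minimization is then optimal up to a factor $O(\log\log m)$. Under that assumption we also show that convex decoding of low-rate Gaussian codes is optimal up to polylogarithmic factors, for quantized errors and quasipolynomially small noise.

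***Index Terms*—** Error correction, compressed sensing, random codes, average-case complexity, lattices.

## 1. INTRODUCTION

Compressed sensing and error correction over the reals reduce to the same problem [1]. Let $B$ be a $k\times m$ matrix of independent standard normal entries, and let $e$ have $r$ nonzero entries. Given $s=Be$, one tries to find $e$ by solving

$$\min_x\|x\|_p^p,\quad\text{subject to}\quad Bx=s. \tag{1}$$

For $p=1$ this is a linear program. When $r\to\infty$ and $r=o(m)$, it succeeds with $k=(2+o(1))r\log(m/r)$, and a variant tolerates noise [2].

Chartrand [3] took $p<1$ and observed that a local search corrects more errors than linear programming. Chartrand and Staneva [4] proved that the global minimizer needs only $O(r+pr\log(m/r))$ measurements, so the logarithm disappears as $p\to0$. This leaves the question of whether an efficient algorithm can remove the logarithm.

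Problem (1) is NP-hard for $p<1$ [5], but that says nothing about Gaussian matrices. For those, the evidence comes from overlap gaps [6] and low-degree polynomials [7], and concerns restricted classes of algorithms. The closest reductions are those of Gupte, Vafa and Vaikuntanathan [8]. They obtain hardness of sparse regression from lattice problems in two cases: ill-conditioned matrices, and essentially isotropic Gaussian matrices when the solution is not identifiable.

We treat isotropic Gaussian matrices when the solution is identifiable and the noise is extremely small. Assuming hardness of LWE, and for the ranges of sparsity and noise in Theorem 2.2, we prove that efficient recovery is impossible when

$$k\le(2-\varepsilon)\,\frac{r\log(m/r)}{\log(r\log m)}. \tag{2}$$

To our knowledge this is the first such bound from a standard assumption. It excludes $k=O(r)$ as a general guarantee for efficient decoders that tolerate inverse polynomial noise.

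The proof draws on three earlier ideas. Replacing a random matrix by a "lossy" one comes from lattice cryptography [9, 10]. Passing between uniform residues and Gaussian vectors is familiar from continuous LWE and its applications [11, 12, 13]; in particular, [12] treats sparse secrets with measurements reduced modulo 1. Our measurements are not reduced, so their leading digits must also be hidden. For this we use a lattice version of the second moment calculation of [14].

Section 2 proves that the measurements are pseudorandom. Section 3 applies this to the random model used in the experiments of [3], at rates near 1, and to $\ell^p$ minimization. Section 4 treats rates near 0.

## 2. ERROR CORRECTION

As in [1, 3], a plaintext $f\in\mathbb R^n$ is encoded by an $m\times n$ standard Gaussian matrix $A$. The receiver is given $A$ and

$$y=Af+e+\sigma w, \tag{3}$$

where $w$ is standard normal and $0<\sigma\le1/m$. The nonconvex decoder solves

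$$\min_{\tilde f}\|y-A\tilde f\|_p^p. \tag{4}$$

Put $k=m-n$. The range of $A$ has the same distribution as the kernel of $B$, so we begin with the measurements $Be+\sigma w$ and return to (3) in Section 3.

All limits are as $m\to\infty$. Logarithms are natural unless marked, and unmarked norms are Euclidean or operator norms. An *efficient* algorithm is a family of randomized circuits of size $\operatorname{poly}(m)$, which may read polynomially many bits of each real input. We describe reductions in exact arithmetic. The real numbers they produce have densities at most $2^{\operatorname{poly}(m)}$, so polynomial precision suffices. We write $X\approx Y$ if the total variation distance is $o(1)$, and $X\approx_cY$ if every efficient test has advantage $o(1)$.

The LWE problem [15] is to distinguish

$$(C,\;Ct/q+\alpha g\bmod1)\quad\text{from}\quad(C,\;u). \tag{5}$$

Here $C\in\mathbb Z_q^{k\times d}$, $t\in\mathbb Z_q^d$ and $u\in(\mathbb R/\mathbb Z)^k$ are uniform, and $g$ is standard normal. Call LWE *$T$-hard* if, for large $d$, no circuit of size $T(d)$ has advantage $1/T(d)$ when $k,q\le T(d)$ and $\alpha q\ge\sqrt d$. We use two standard assumptions.

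**(P)** LWE is $d^K$-hard for every constant $K$.

**(S)** LWE is $2^{d^c}$-hard for some constant $c\in(0,1)$.

A distinguisher for (5) yields a quantum algorithm that approximates the length of the shortest vector of every $d$-dimensional lattice within a factor $\tilde O(d/\alpha)$ [15, 16]. Both assumptions thus rest on worst-case lattice problems.

We always take $\alpha=\sigma/m^2$, and let $q$ be the least odd integer with $\alpha q\ge\sqrt d$. Call $d\le m$ *admissible* in either of these cases:

- (P) holds, $d=m^{\Omega(1)}$, and $\log(1/\sigma)=O(\log m)$;
- (S) holds and $\log(m/\sigma)=o(d^c)$.

For admissible $d$ and $k\le m$, efficient tests for (5) have advantage $o(1/m)$.

The idea of the proof is as follows. The fractional parts of a wide Gaussian matrix are nearly uniform, so they can be replaced by LWE samples without detection. The columns then lie very near a lattice with at most $q^d$ points per unit cube. A sum of $r$ such lattice points has roughly $q^d(r\log m)^{k/2}$ likely values, while there are roughly $(m/r)^r$ supports. Under (2) the supports are far more numerous, and the sum cannot reveal which one was used.

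To make this precise, let $\varphi_\Sigma$ be the density of $N(0,\Sigma)$ on $\mathbb R^k$, where $k\le m$. Write $\varphi_a$ when $\Sigma=a^2I$. If $\Sigma\succeq\frac13(\log m)I$, then uniformly in $u$,

$$\sum_{x\in u+\mathbb Z^k}\varphi_\Sigma(x)=1+O(m^{-5}). \tag{6}$$

Indeed, Poisson summation bounds the error by $\sum_{j\ne0}e^{-2\pi^2j^T\Sigma j}\le(1+m^{-6})^k-1$. Completing the square gives, for $a^2\ge\log m$,

$$\sum_{x\in u+\mathbb Z^k}\sqrt{\varphi_a(x)\varphi_a(x+h)}=(1+O(m^{-5}))\,e^{-\|h\|^2/(8a^2)}. \tag{7}$$

Up to normalization, this is the Hellinger affinity of two discrete Gaussians. Affinities multiply over independent variables, and affinity $1-o(1)$ implies total variation distance $o(1)$.

Given $C$, define a discrete abelian group and a weight on it by

$$G=\{(t,x):t\in\mathbb Z_q^d,\ x\in Ct/q+\mathbb Z^k\},\qquad\gamma_a(t,x)=q^{-d}\varphi_a(x).$$

The product $\varphi_a(x)\varphi_b(z-x)$ equals $\varphi_{\sqrt{a^2+b^2}}(z)$ times a Gaussian density in $x$ of variance $a^2b^2/(a^2+b^2)$. By (6), if $a^2\ge\log m$ and $b^2\ge\frac12\log m$, then pointwise on $G$,

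$$\gamma_a*\gamma_b=(1+O(m^{-5}))\,\gamma_{\sqrt{a^2+b^2}}. \tag{8}$$

To draw a *lattice column of width $a$*, choose $t$ uniformly, and then choose $x\in Ct/q+\mathbb Z^k$ with probability proportional to $\varphi_a(x)$. The pair $(t,x)$ has mass function $(1+O(m^{-5}))\gamma_a$.

**Lemma 2.1.** *Let $d$ be admissible and $k\le m$. Let $X$ have at most $m+1$ independent columns $x_j\sim N(0,a_j^2I_k)$, where $\sqrt{\log m}\le a_j\le\operatorname{poly}(m)$. Draw $C$ uniformly, and given $C$, let $X^\circ$ have independent lattice columns of the same widths. Let $E$ be an independent matrix of independent $N(0,\alpha^2)$ entries. Then $X\approx_cX^\circ+E$.*

*Proof.* Given vectors $u_j\in(\mathbb R/\mathbb Z)^k$, draw column $j$ from $u_j+\mathbb Z^k$ with probability proportional to $\varphi_{a_j}$. This can be done efficiently, one coordinate at a time. If the $u_j$ are uniform, the result is $\approx X$ by (6).

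Suppose instead that $u_j=Ct_j/q+E_j\bmod1$. Then column $j$, minus $E_j$, lies in $Ct_j/q+\mathbb Z^k$, with mass proportional to $\varphi_{a_j}(\cdot+E_j)$. Since $\sum_j\|E_j\|^2\to0$ in probability, (7) shows that the result is $\approx X^\circ+E$.

Finally, change the $u_j$ from one distribution to the other one at a time. Each change is an instance of (5), because the other columns can be sampled from $C$. The total advantage is at most $(m+1)\cdot o(1/m)$. ∎

We can now state the main result.

**Theorem 2.2.** *Fix $\varepsilon\in(0,1/2)$ and $\Lambda\ge1$. Let $r\le m^{1/2-\varepsilon}$, and let $k$ satisfy (2). Suppose that either*

*(a) (P) holds, $r=m^{\Omega(1)}$, and $\log(1/\sigma)=O(\log m)$; or*

*(b) (S) holds, $r=\Omega((\log m)^{8/c})$, and $\log(1/\sigma)=O(r^{c/4})$.*

*Let $v_1,\dots,v_r$ be any numbers with $1/\Lambda\le|v_i|\le\Lambda$, and form $e$ by placing them at distinct, uniformly random positions. Then for independent standard Gaussian $B,g,w$,*

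$$(B,\;Be+\sigma w)\approx_c(B,\;\|e\|g+\sigma w). \tag{9}$$

For any constant $K\ge2$, case (a) includes $k=Kr$ when $r=m^\theta$ and $0<\theta<2/(K+2)$. For polylogarithmic $r$, case (b) includes $k$ of order $r\log m/\log\log m$. This is within a factor $O(\log\log m)$ of what linear programming achieves.

Some noise, or a limit on precision, is necessary. At noise level $2^{-\operatorname{poly}(m)}$, lattice reduction recovers sign vectors from a single measurement [17].

*Proof of Theorem 2.2.* A test can ignore rows, so we may take $k$ as large as (2) allows. In particular, $k\to\infty$. Put $d=\lfloor\sqrt r\rfloor$. In both cases $d$ is admissible and $d\log q=o(r)$.

Let $L=\lfloor m/r\rfloor$, and fix disjoint sets $I_1,\dots,I_r\subset\{1,\dots,m\}$ of size $L$. Put $\kappa=\Lambda\sqrt{\log m}$. Assign the width $a_j=\kappa|v_i|$ to each $j\in I_i$, and $a_j=\kappa$ to the remaining indices. Add an index $0$ of width $a_0=\kappa\|e\|$.

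Choose $J_i\in I_i$ independently and uniformly. For a matrix $X$ with columns $x_0,\dots,x_m$, write

$$X_+=(x_1,\dots,x_m),\qquad S(X)=\sum_{i=1}^rx_{J_i}.$$

It suffices to prove, for Gaussian $X$ with these widths, that

$$(X_+,\;S(X)+\kappa\sigma w)\approx_c(X_+,\;x_0+\kappa\sigma w). \tag{10}$$

To obtain (9), divide column $j$ by $a_j$, multiply the columns in $I_i$ by the sign of $v_i$, and permute the columns at random. Then divide the last vector by $\kappa$. Thus the error values are absorbed into the widths, and need not be integers.

We first show that, for every fixed $C$,

$$(X_+^\circ,\;S(X^\circ))\approx(X_+^\circ,\;x_0^\circ). \tag{11}$$

Let $\xi_j=(t_j,x_j^\circ)\in G$, and write $\gamma=\gamma_{a_0}$. For $\zeta=(t,x)\in G$, let $Q(\zeta)$ be the probability that $\sum_i\xi_{J_i}=\zeta$, conditional on $\xi_1,\dots,\xi_m$. Repeated use of (8) gives

$$\mathbb EQ(\zeta)=(1+o(1))\gamma(\zeta) \tag{12}$$

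uniformly in $\zeta$.

Call $\zeta$ *typical* if $\|x\|^2\le2ka_0^2$. We have $\varphi_{a_0}(x)e^{\|x\|^2/(4a_0^2)}=2^{k/2}\varphi_{\sqrt2a_0}(x)$. By (6) and Markov's inequality, the atypical points have total $\gamma$-mass at most $(1+o(1))(2/e)^{k/2}=o(1)$.

Fix a typical $\zeta$, and let $J'$ be an independent copy of $J$. Then $\mathbb EQ(\zeta)^2/\gamma(\zeta)^2=\mathbb E_{J,J'}R$, where

$$R=\gamma(\zeta)^{-2}\,\mathbb P\Big(\sum_i\xi_{J_i}=\sum_i\xi_{J'_i}=\zeta\;\Big|\;J,J'\Big).$$

Put $D=\{i:J_i=J'_i\}$ and $\rho=\sum_{i\in D}v_i^2/\|e\|^2$. The size of $D$ is binomial with parameters $r$ and $1/L$. Let $\eta=\varepsilon/4$.

Suppose first that $|D|\le(1-\eta)r$. If $D$ is nonempty, the common part of the two sums and their two remaining parts are independent. By (8), the probability in $R$ is $1+o(1)$ times

$$\big(\gamma_{a_0\sqrt\rho}*\gamma^2_{a_0\sqrt{1-\rho}}\big)(\zeta),$$

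where the square is pointwise. Now $\gamma_b^2=q^{-d}(4\pi b^2)^{-k/2}\gamma_{b/\sqrt2}$, so one more use of (8) gives

$$R=(1+o(1))(1-\rho^2)^{-k/2}\exp\Big(\frac{\rho}{1+\rho}\,\frac{\|x\|^2}{a_0^2}\Big). \tag{13}$$

By independence, this also holds when $D$ is empty.

The bounds on the $v_i$ give $1-\rho\ge\eta\Lambda^{-4}$ and $\rho\le\Lambda^4|D|/r$. Since $-\log(1-\rho^2)\le\rho/(1-\rho)$, we obtain $R\le(1+o(1))e^{\beta|D|}$, where

$$\beta=\Lambda^4\Big(2+\frac{\Lambda^4}{2\eta}\Big)\frac kr=o(\log m).$$

Also $r/L\le2m^{-2\varepsilon}$. Hence these pairs $J,J'$ contribute at most

$$(1+o(1))\,\mathbb Ee^{\beta|D|}\le(1+o(1))\exp(re^\beta/L)=1+o(1).$$

Suppose next that $|D|>(1-\eta)r$. This event has probability at most

$$2^rL^{-(1-\eta)r}=\exp\big(-(1-\eta-o(1))\,r\log(m/r)\big).$$

Dropping one of the two equations in $R$ gives

$$R\le2/\gamma(\zeta)\le2q^d(2\pi a_0^2)^{k/2}e^k.$$

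Since $a_0^2\le\Lambda^4r\log m$, condition (2) yields

$$\log R\le o(r)+\tfrac k2\log(r\log m)+O(k)\le(1-2\eta+o(1))\,r\log(m/r).$$

These pairs therefore contribute $o(1)$.

Combining the two cases with (12), we have $\mathbb E|Q(\zeta)-\gamma(\zeta)|=o(\gamma(\zeta))$, uniformly over typical $\zeta$. The atypical points have mass $o(1)$ under both $\gamma$ and $\mathbb EQ$. Thus $\mathbb E\sum_\zeta|Q(\zeta)-\gamma(\zeta)|=o(1)$. Since $\xi_0$ is independent of the other columns and has mass function $(1+o(1))\gamma$, this proves (11).

It remains to restore the Gaussian matrix. The vectors $S(E)$ and $E_0$ have expected norm at most $\alpha\sqrt{rk}=o(\sigma)$. Adding either one to $\kappa\sigma w$ therefore changes the joint distributions below by $o(1)$. Using Lemma 2.1, then (11), then Lemma 2.1 again,

$$\begin{aligned}
(X_+,\;S(X)+\kappa\sigma w)&\approx_c(X_+^\circ+E_+,\;S(X^\circ)+\kappa\sigma w)\\
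&\approx(X_+^\circ+E_+,\;x_0^\circ+\kappa\sigma w)\\
&\approx_c(X_+,\;x_0+\kappa\sigma w).
\end{aligned}$$

This is (10). ∎

## 3. DECODING AT HIGH RATE

In the experiments of [3], the cipher, the plaintext and the error values are standard normal, and the error positions are random. The next theorem includes that model, with the small noise in (3).

**Theorem 3.1.** *Let $m,r,k,\sigma$ satisfy the hypotheses of Theorem 2.2, including (a) or (b), and let $k\ge r$. In (3), let $A$ and $f$ be standard Gaussian. Let $e$ have uniformly random support of size $r$, with independent values from any fixed law $\mu$ that has a finite second moment and no atom at $0$. Then for every efficient decoder $\hat f=\hat f(A,y)$ and every fixed $\eta\in(0,1)$,*

$$\mathbb P\big(\|A(\hat f-f)\|\le(1-\eta)\|e\|\big)\to0.$$

The least-squares solution, which is the initial iterate in [3], already has $\|A(\hat f-f)\|\le(1+o(1))\|e\|$ with high probability. In this range, no efficient algorithm reduces that bound by a constant factor.

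The conclusion also holds for the noiseless word $Af+e$, if the decoder reads only $b\le\log_2(1/\sigma)-2\log_2m$ binary places of it. Adding $\sigma w$ changes those digits with probability $O(m2^b\sigma)+o(1)=o(1)$.

The proof needs one observation. Let $P$ be the orthogonal projection onto the orthogonal complement of the range of $A$, and put $\bar e=e+\sigma w$.

**Lemma 3.2.** *Suppose that $A,f$ are independent and standard Gaussian, $(e,w)$ is independent of them, $k\ge2$, and $\mathbb E\|\bar e\|^2=O(k)$. Consider an event determined by $(A,e,w,y)$ and independent random bits. If it has probability $o(1)$ when $y$ is replaced by $y'=Af+P\bar e$, then it has probability $o(1)$.*

*Proof.* With $h=A^\dagger\bar e$, we have $y=A(f+h)+P\bar e$. Rotation invariance and the inverse Wishart mean give

$$\mathbb E\|h\|^2=\frac{\mathbb E\|\bar e\|^2}{m}\cdot\frac n{k-1}=O(1).$$

By Cauchy–Schwarz, a set of $N(0,I)$-measure $\delta$ has $N(h,I)$-measure at most $e^{\|h\|^2/2}\sqrt\delta$. Apply this conditionally on $(A,e,w)$. For every fixed $M$, the event has probability at most $O(M^{-2})+e^{M^2/2}o(1)$. Let $m\to\infty$, and then $M\to\infty$. ∎

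*Proof of Theorem 3.1.* We first show that every unit vector $u$ computed efficiently from $(B,Be+\sigma w)$ satisfies

$$\mathbb E\,\frac{\langle u,e\rangle^2}{\|e\|^2}\to0. \tag{14}$$

Begin with error values as in Theorem 2.2, and apply that theorem with $k+1$ rows and a smaller $\varepsilon$. Compute $u$ from the first $k$ rows. Let $B_*$ be the last row and $s_*$ its measurement. Accept if

$$|B_*u|\le1\quad\text{and}\quad|s_*|\le(\|e\|^2+\sigma^2)^{1/2}.$$

Given $u$ and $e$, the two standardized variables are jointly normal. They are independent on the right side of (9), and have correlation $\rho=\langle u,e\rangle/(\|e\|^2+\sigma^2)^{1/2}$ on the left.

By Mehler's formula, the acceptance probability at correlation $\rho$ is $\sum_jb_j^2\rho^j$, where the $b_j$ are the Hermite coefficients of the indicator of $[-1,1]$. The odd coefficients vanish, and $b_2\ne0$. The advantage is therefore at least $b_2^2\,\mathbb E\rho^2$, and (14) follows. The convergence is uniform in the $v_i$, since the theorem holds for every sequence of choices.

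For general $\mu$, fix a small $\delta>0$. Write $e=e'+e''$, where $e'$ retains the values with magnitude in $[1/\Lambda,\Lambda]$. For large fixed $\Lambda$, the law of large numbers gives $\|e'\|_0\ge(1-\delta)r$ and $\|e''\|\le\delta\|e\|$ with probability $1-o(1)$. Condition on such values.

After deleting the columns that carry $e''$, the hypotheses of Theorem 2.2 hold for $e'$ with $\varepsilon/2$ in place of $\varepsilon$. An instance for $e'$ can be made into one for $e$: append fresh Gaussian columns, add their contribution to the measurements, and permute the columns. So the case already proved applies to $\langle u,e'\rangle$. Since $|\langle u,e\rangle|\le|\langle u,e'\rangle|+\delta\|e\|$ and $\delta$ is arbitrary, (14) holds for $\mu$.

Next we construct $(A,y')$ from $B$ and its measurements. With probability $1-o(1)$ we have $BB^T\succeq I$. Adding independent $N(0,\sigma^2(BB^T-I))$ noise to the measurements produces a vector distributed as $B\bar e$.

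Choose a uniformly random orthonormal basis of $\ker B$, and multiply it by the triangular QR factor of an independent $m\times n$ Gaussian matrix. The result $A$ is standard Gaussian, and $B^\dagger B\bar e=P\bar e$. Adding $Af$ for a fresh $f$ gives $y'$.

Run the decoder on $(A,y')$, and put $\hat e=y'-A\hat f$. If $\|\hat e-e\|\le(1-\eta/2)\|e\|$, then the squared cosine between $\hat e$ and $e$ is at least $\eta/2$. By (14), this has probability $o(1)$. By Lemma 3.2, the same holds with $y$ in place of $y'$. In that case $\hat e-e=A(f-\hat f)+\sigma w$, and $\sigma\|w\|=o(\|e\|)$ with high probability. ∎

The obstacle is computational, because $y$ does determine $f$ to high accuracy.

**Lemma 3.3.** *Let $\nu$ be an integer with $\min(n,k/2)\le\nu\le k$, and let $\bar e$ be independent of $A$. With probability at least $1-1/m$, every $\tilde f$ for which $n+\nu$ entries of $y-A\tilde f$ have magnitude at most $m^{-7}$ satisfies $\|\tilde f-f\|\le m^{-2}$.*

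*Proof.* There are at most $m^{\min(n+\nu,\,k-\nu)}\le m^{2\nu}$ sets $I$ of $n+\nu$ rows. Fix $I$ and a column of $A_I$. Its distance from the span of $\bar e_I$ and the other columns has a chi distribution with at least $\nu$ degrees of freedom. This distance is below $m^{-4}$ with probability at most $m^{-4\nu}$.

By a union bound, with probability at least $1-1/m$ we have $\|\bar e_I-A_Ih\|\ge m^{-4}\|h\|_\infty$ for all $I$ and $h$. Taking $h=\tilde f-f$ gives $\|h\|\le\sqrt m\cdot m^4\cdot\sqrt m\cdot m^{-7}=m^{-2}$. ∎

**Corollary 3.4.** *In Theorem 3.1, suppose also that $k\ge20r$ and $\sigma\le m^{-30}$. Let $p=1/(7\log_2m)$. With probability $1-o(1)$, the minimum in (4) is at most*

$$(1+o(1))r+k(m^2\sigma)^p<k/5,$$

*and every $\tilde f$ with objective at most $k/5$ lies within $m^{-2}$ of $f$. An efficient algorithm finds such an $\tilde f$ with probability $o(1)$.*

*Proof.* Shift $f$ so as to cancel $\sigma w$ in the first $n$ coordinates. The residual is then $e+\sigma w'$, with $w'$ supported on the last $k$ coordinates. There it equals $B_0^{-1}Bw$, where $B$ is Gaussian with kernel the range of $A$, and $B_0$ consists of its last $k$ columns.

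With probability $1-o(1)$ we have $\|B_0^{-1}\|\le k$ and $\|Bw\|\le6m$, so $\|w'\|\le m^2$. Also $\|e\|_p^p\le r(\|e\|^2/r)^{p/2}=(1+o(1))r$. This proves the bound on the minimum, which is below $k/5$ because $(m^2\sigma)^p\le1/16$.

Since $(m^{-7})^p=1/2$, objective at most $k/5$ allows at most $2k/5$ residuals above $m^{-7}$. Apply Lemma 3.3 with $\nu=\lceil k/2\rceil$. The last assertion follows from Theorem 3.1, as $\|A\|\le3\sqrt m$ with probability $1-o(1)$. ∎

In case (b), take $r$ polylogarithmic, $k$ maximal, and $\sigma=2^{-r^{c/4}}$. The minimum is then at most $(1+o(1))r$. For this $p$, no efficient algorithm finds a solution of (4) within a factor $o(\log m/\log\log m)$ of the optimum on these random instances.

## 4. DECODING AT LOW RATE

When $n\ll m$, the relevant quantity is the number of uncorrupted entries. For errors independent of $A$, Lemma 3.3 shows that $2n$ suffice for exhaustive search when the noise is small enough. Convex decoding succeeds with $O(\sqrt{mn})$ [18], and this has been conjectured to be the computational threshold; see [19]. A statistical query lower bound corresponding to about $m^{1/2}n^{1/4}$ uncorrupted entries is proved in [20]. For nearly noiseless words, we reach $\sqrt{mn}$ up to polylogarithmic factors.

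**Theorem 4.1.** *Assume (S). Let $\sigma=\exp(-\log^2m)$, and suppose*

$$(\log m)^{7/c}\le n\le m/2,\qquad 1/m\le\Delta\le(\log m)^{-4/c}\sqrt{n/m}.$$

*In (3), let $A,f$ be standard Gaussian. Independently, draw each $e_i$ from $\Delta\mathbb Z$ with probability proportional to $\exp(-e_i^2/2)$. Then every efficient decoder achieves $\|\hat f-f\|\le m^{-2}$ with probability $o(1)$.*

Each entry is uncorrupted with probability $(1+o(1))\Delta/\sqrt{2\pi}$. The largest permitted $\Delta$ thus leaves $\sqrt{mn}/\operatorname{polylog}(m)$ uncorrupted entries. If $\Delta m\ge6n$, exhaustive search attains the stated accuracy, by Lemma 3.3 with $\nu=n$.

*Proof.* Put $d=\lceil(\log m)^{3/c}\rceil$, which is admissible and satisfies $d^2\le n$. Let $\tau=2d\sqrt{(\log m)/n}$, and let $h\sim N(0,\tau^2I_n)$. We need the following form of continuous LWE [11, 12], with $u$ uniform on $(\mathbb R/\mathbb Z)^m$:

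$$(A,\;Ah+\sigma w/\Delta\bmod1)\approx_c(A,\;u). \tag{15}$$

We verify it for these parameters. Condition on $a=\|h\|/d$, which lies in $[\sqrt{\log m},4\sqrt{\log m}]$ with probability $1-o(1)$. Let $X$ be an $m\times d^2$ matrix of $N(0,a^2)$ entries, and let $\omega$ be a uniform sign vector.

In the pair $(X,\;X\omega+\sigma w/\Delta\bmod1)$, replace $X$ by $X^\circ+E$ using Lemma 2.1. The noise absorbs $E\omega$ as before, and $X^\circ\omega\equiv C(\sum_j\omega_jt_j)/q\pmod 1$.

Since $q$ is odd, two distinct sign vectors give the same sum $\sum_j\omega_jt_j$ with probability $q^{-d}$. By the leftover hash lemma, this sum can be replaced by an independent uniform $t_0$, at a cost of at most $(q^d2^{-d^2})^{1/2}=o(1)$ in total variation. The vector $Ct_0/q$ is the residue of one more lattice column. A second use of Lemma 2.1, followed by (6), now shows that the original pair is $\approx_c(X,u)$.

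Extend $X/a$ to $n$ columns with fresh Gaussians, and extend $a\omega$ with zeros. Rotating both by the same uniformly random rotation of $\mathbb R^n$ gives (15).

Next we lift the residues to real numbers, compensating the covariance as in [21]. Put

$$\Sigma=\Delta^{-2}I-\tau^2AA^T.$$

With probability $1-o(1)$, $\tau^2\|A\|^2\le9\tau^2m=o(\Delta^{-2})$, and so $\Sigma\succeq\frac12\Delta^{-2}I$. Given either pair in (15), with second component $u'$, draw $Y\in u'+\mathbb Z^m$ with probability proportional to $\varphi_\Sigma$. The sampler of [22] does this efficiently, up to distance $o(1)$, whenever the least eigenvalue of $\Sigma$ grows faster than $\log m$.

For the left pair, $Y=Ah+\sigma w/\Delta+z$ with $z\in\mathbb Z^m$. By (6), the mass function of $z$ given $A$ and $w$ is

$$(1+o(1))\int\varphi_\tau(h)\,\varphi_\Sigma(Ah+\sigma w/\Delta+z)\,dh=(1+o(1))\,\varphi_{1/\Delta}(z+\sigma w/\Delta).$$

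By (7), the shift can be discarded. Up to distance $o(1)$, then, $e=\Delta z$ has the law in the theorem and is independent of $(A,w)$. Moreover $\Delta PY=P\bar e$, so we can form the word $y'$ of Lemma 3.2.

Suppose a decoder succeeds with probability bounded away from zero for infinitely many $m$. When it succeeds, rounding $y-A\hat f$ to $\Delta\mathbb Z^m$ gives $e$, except with probability $o(1)$. By Lemma 3.2, the same procedure applied to $y'$ finds $e$, and hence $z$, with probability not tending to zero.

Let $\hat z\in\mathbb Z^m$ be its output, and accept if

$$\|\hat z\|_\infty\le m^2\quad\text{and}\quad\|P(Y-\hat z)\|\le m^2\sigma.$$

For the left pair in (15), the true $z$ passes this test with probability $1-o(1)$. For the right pair, (6) shows that $Y$ is within distance $o(1)$ of $N(0,\Sigma)$, so $PY$ is within $o(1)$ of $N(0,\Delta^{-2}P)$. Since $k\ge m/2$, the probability that any integer vector passes is at most

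$$o(1)+(3m^2)^m(m^2\sigma)^k=o(1).$$

This contradicts (15). ∎

## 5. CONCLUSIONS

If LWE is hard, a Gaussian code of high rate can hide sparse errors that $\ell^p$ minimization would correct, once the received word carries a very small amount of noise. Under the subexponential assumption, convex decoding of such words is optimal within a factor $O(\log\log m)$ for polylogarithmic sparsity, and within polylogarithmic factors at low rate.

The results have limits. A factor $\log(r\log m)$ separates (2) from the $\ell^1$ bound, and this factor is of order $\log m$ when $r$ is a power of $m$. Corollary 3.4 requires $p\to0$. We also prove nothing about designed matrices, or about decoders allowed unlimited preprocessing of the matrix. In particular, the constant-factor gains observed in [3], at fixed $p$ and constant rate, are consistent with our theorems.
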